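# Optimal dividend, reinsurance and investment control under systemic solvency constraints with a hedgeable minimal reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study insurers with independent Brownian underwriting risks who invest in one Itô market and fail when their reserves reach a minimal level. Each insurer controls its dividends, its portfolio weights in a compact convex set, and a retention level bounded away from zero. Suppose that an insurer standing at the minimal reserve can hedge its market risk and still break even. We prove that every policy can then be replaced by one that pays dividends at a single barrier, common to all insurers and adapted to the market. The new policy has the same aggregate dividends and no more failures, at every date and in almost every market scenario. Under integrability conditions, optimal policies of this form exist for convex, monotone and closed constraints on the fraction of failed insurers. For constant coefficients, a nondegenerate market and a fixed minimal reserve, the hedging condition is also necessary.

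## 1. Introduction

Barrier policies maximize expected discounted dividends in the classical diffusion models [13], also when reinsurance and investment are controlled [8]. They may leave an insurer with too little capital. Paulsen [11] therefore raised the barrier until the probability of ruin within a given horizon became acceptable. Liang and Huang [10] did the same for an insurer that buys proportional reinsurance, keeps its whole reserve in a risky asset and is closed at a minimal reserve $m>0$. They proposed the minimal reserve and the barrier together as a risk-based capital standard.

Their model contains two risks of different kinds. Underwriting risk averages out across insurers, but investment risk does not. The fraction of insurers that fail is therefore a random process driven by the market, and a bound on the ruin probability controls only its mean. A supervisor may also care about its tail, or about its value in a crash. This raises the question studied here: *when is a standard of the form "minimal reserve and dividend barrier" the right one, however profit is valued and however failures are weighted across market scenarios?*

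Known optimality results concern particular criteria. Ruin constraints for one insurer are treated in [5, 7], and solvency regulation with gradual liquidation in [1]. Barriers depending on an outside factor are optimal under the stochastic discounting of [2], and under regime switching with positive drifts [9]. Barriers can fail when the drift may be negative [9, 12] or the bankruptcy level switches [4]. Reppen, Rochet and Soner [12] point out a basic obstacle: the set of policies that stop at ruin is not convex.

For large populations, the allocation of subsidies is studied in [3, 14]. The closest work is that of Guo and Yan [6]. They show that charging default losses to the richest banks is optimal for every nondecreasing concave terminal payoff, and they prove smoothness of the resulting free boundary. Their control is the allocation of losses. Here each insurer also controls its volatility and its exposure to a common noise, and the comparison must hold conditionally on that noise. One cannot freeze the market path and optimize, since the portfolio would then anticipate the market.

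Our answer is that a barrier suffices whenever the minimal reserve can be hedged without loss (Theorem 3.1). For constant coefficients and a fixed minimal reserve, this condition is exact (Theorem 4.2).

The proof removes the nonconvexity. We introduce *pools*, which are insurers that may be partly alive, and these form a convex set. The main step, Lemma 6.4, shows that a real insurer can do at least as well as any pool. It holds a random multiple of the pool, and lets the underwriting noise that it cannot cede drive this multiple as a martingale. The other ingredients are classical: perspective functions, weak compactness and Pigou–Dalton transfers.

Section 2 sets up the model and Section 3 states the main results. Section 4 treats necessity, and Section 5 gives examples. Section 6 lists the lemmas. The proofs of the main results and of the lemmas are in the appendix.

## 2. Mathematical model

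The market is driven by an $n$-dimensional Brownian motion $B$ with augmented filtration $(\mathcal G_t)$. Put $\mathcal G=\mathcal G_\infty$. A *market process* is a $(\mathcal G_t)$-progressive process. We fix the following bounded market processes:

- an interest rate $r$, a vector $\eta$ of excess returns and an $n\times n$ volatility matrix $\Sigma$;
- underwriting coefficients $\mu\ge0$ and $\sigma>0$, with $\sigma$ bounded away from zero, and a cost rate $\delta$;
- coefficients $\gamma$ and $v$, which define the minimal reserve by $dm_t=m_t(\gamma_t\,dt+v_t\cdot dB_t)$, $m_0\ge0$.

We also fix a minimal retention $a_0\in(0,1]$, a nonempty compact convex set $\Theta\subset\mathbb R^n$, and a law $\nu$ on $(0,\infty)$ with finite second moment.

A *basis* is a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. It carries an $(n+1)$-dimensional $(\mathcal F_t)$-Brownian motion $(B,W)$ and an $\mathcal F_0$-measurable variable $\xi$ with law $\nu$.

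A *policy* $\pi$ consists of a basis, a progressive retention $a_t\in[a_0,1]$, progressive portfolio weights $\theta_t\in\Theta$, and adapted, nondecreasing, right-continuous cumulative dividends $L$ with $L_{0-}=0$. The reserve starts from $R_{0-}=m_0+\xi$ and satisfies
$$
dR_t=(\mu_ta_t-\delta_t)\,dt+\sigma_ta_t\,dW_t+R_t\big[(r_t+\theta_t\cdot\eta_t)\,dt+\theta_t^{\top}\Sigma_t\,dB_t\big]-dL_t \tag{2.1}
$$
up to the bankruptcy time $\tau=\inf\{t\ge0:R_t\le m_t\}$. Dividends may not take $R$ below $m$, and none are paid after $\tau$. The *free reserve* is $Y_t=R_t-m_t$ for $t<\tau$, and $Y_t=0$ for $t\ge\tau$. A policy is *nonrandomized* if it is adapted to the augmented filtration $(\mathcal H_t)$ of $(\xi,B,W)$.

The model of [10] has constant coefficients, $n=1$, $\Theta=\{1\}$ and $\delta=\gamma=v=0$, and it allows $a_0=0$.

Consider a large population of insurers that use $\pi$, share $B$, and are otherwise independent. Its dividends per insurer and its fraction of failed insurers are
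$$
A_t^\pi=\mathbb E[L_t\mid\mathcal G],\qquad F_t^\pi=\mathbb P[\tau<t\mid\mathcal G].
$$
We take $A^\pi$ right-continuous and $F^\pi$ left-continuous. We say that $\pi'$ *dominates* $\pi$ if, almost surely, $dA^{\pi'}\ge dA^\pi$ as measures on $[0,\infty)$ and $F^{\pi'}_t\le F^\pi_t$ for all $t$.

A *barrier policy* is a policy for which there is a market process $b$, with lower semicontinuous paths in $[0,\infty]$, such that almost surely
$$
Y_t\le b_t\ \text{ for all }t,\qquad \int_{[0,\infty)}\mathbf 1_{\{Y_t<b_t\}}\,dL_t=0. \tag{2.2}
$$
The dividend barrier $m_t+b_t$ does not depend on the insurer's own history.

The hedging condition is the following.

**(H)** There is a $\Theta$-valued market process $\theta^*$ such that
$$
m_t(\Sigma_t^\top\theta_t^*-v_t)=0,\qquad \kappa_t:=\mu_t-\delta_t+m_t(r_t+\theta^*_t\cdot\eta_t-\gamma_t)\ge0 .
$$

In words, at the minimal reserve and with full retention, the free reserve can be given zero market exposure and nonnegative drift.

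## 3. Main result

**Theorem 3.1.** *Assume* (H). *For every policy $\pi$ there is a nonrandomized barrier policy $\pi^*$ such that, almost surely and for all $t\ge0$,*
$$
A^{\pi^*}_t=A^\pi_t,\qquad F_t^{\pi^*}\le F^\pi_t .
$$
*Moreover, $\mathbb E[\varphi(Y^{\pi^*}_t)\mid\mathcal G]\ge\mathbb E[\varphi(Y^\pi_t)\mid\mathcal G]$ for every nondecreasing concave $\varphi:[0,\infty)\to\mathbb R$.*

For the control problem, let the discount factor $D\ge0$ be a continuous market process such that
$$
\mathbb E\sup_{t\le T}D_t^2<\infty\ \text{ for all }T,\qquad \lim_{T\to\infty}\sup_\pi\mathbb E\int_{(T,\infty)}D_t\,dL_t=0 . \tag{3.1}
$$
Put $V(\pi)=\mathbb E\int_{[0,\infty)}D_t\,dL_t=\mathbb E\int_{[0,\infty)}D_t\,dA^\pi_t$.

Let $\Psi$ be a convex $[0,\infty]$-valued functional of $\mathcal G$-measurable, nondecreasing, left-continuous processes with values in $[0,1]$. Assume that it is monotone and closed in the following sense:
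$$
\Psi(F)\le\liminf_j\Psi(F^j)\quad\text{whenever a.s. } F_t\le\liminf_jF^j_t\text{ for all }t. \tag{3.2}
$$
A constraint corresponds to a functional with values $0$ and $\infty$.

**Theorem 3.2.** *Assume* (H), *and let $D$ and $\Psi$ be as above. If $\Psi(F^\pi)<\infty$ for some policy, then the supremum of $V(\pi)-\Psi(F^\pi)$ over all policies is attained by a nonrandomized barrier policy.*

An example is the expected shortfall constraint
$$
\mathrm{ES}_q(F_T)\le\varepsilon,\qquad \mathrm{ES}_q(X)=\inf_u\{u+q^{-1}\mathbb E(X-u)^+\},\quad 0<q\le1. \tag{3.3}
$$
For $q=1$ it reads $\mathbb P[\tau<T]\le\varepsilon$.

Now take $N$ insurers with initial free reserves $y_1,\dots,y_N>0$, and let $\nu$ be their empirical law. A *joint policy* consists of $N$ policies adapted to one filtration in which $(B,W^1,\dots,W^N)$ is a Brownian motion. Each insurer may thus react to all the others. Let $F_T^N$ be the realized fraction that fails before $T$.

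**Corollary 3.3.** *Assume* (H) *and* (3.1), *and suppose that some joint policy satisfies $\mathrm{ES}_q(F^N_T)\le\varepsilon$. Let each insurer separately use the optimal barrier policy for* (3.3). *The total value is then at least that of every such joint policy, and*
$$
\mathrm{ES}_q(F_T^N)\le\varepsilon+\frac1{2\sqrt{qN}} .
$$

**Economic interpretation.**

(1) Under (H), shareholders and supervisors need not agree on a discount factor or a risk measure in order to agree on the form of the rule. Theorem 3.1 applies to every criterion that depends on $A$ in any way and prefers a smaller $F$.

(2) One published level is enough. Monitoring and coordinating all $N$ balance sheets is worth at most a change of order $N^{-1/2}$ in the solvency limit.

**Remark 3.4.** The barrier in Theorem 3.1 is the top of the conditional law of the free reserve. It may be infinite, for instance while no dividends are due. We prove no regularity beyond lower semicontinuity, and we give no closed formula.

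**Remark 3.5.** The proofs of these results use $a_0>0$. When all risk can be shed free of charge at the minimal reserve, bankruptcy can be avoided altogether; compare [10, Theorem 4.2].

## 4. Analysis of the risk when the hedging condition fails

In this section the coefficients are constant, $\Sigma$ is invertible and $\gamma=v=0$, so that $m_t=m$. The first result also holds for $a_0=0$, and so covers the model of [10].

**Theorem 4.1.** *Let $m>0$ and $0\notin\Theta$. For every $u>0$ there are a two-point law $\nu$, numbers $T,c>0$ and $\varepsilon\in(0,1)$, and a stress probability $\mathbb Q$, obtained by giving $B$ a constant drift on $[0,T]$, with the following property. Among the policies satisfying $\mathbb Q[\tau<T]\le\varepsilon$, one has $\mathbb E\int e^{-ct}dL_t\ge m/2$, while every barrier policy has $\mathbb E\int e^{-ct}dL_t\le u$.*

*Proof.* By separation there is a vector $e$ with $\min_{\theta\in\Theta}\theta^\top\Sigma e=1$. Let $\theta_0$ attain the minimum. Fix $h\in(0,1/2)$ with $19hm\le u$, and put $\varepsilon=1/2+h$. Let $R_{0-}$ equal $2m$ (a weak insurer) or $(3+h)m$ (a strong insurer), each with probability $1/2$. Under $\mathbb Q$ let $B$ have drift $-(\log3)e/T$ on $[0,T]$.

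Up to $\tau\wedge T$, Itô's formula gives
$$
\log R_t=\log R_{0-}-\frac{\log 3}{T}\int_0^t\theta_s^\top\Sigma e\,ds+E_t-\Lambda_t. \tag{4.1}
$$
Here $\Lambda$ is nondecreasing and comes from the dividends. Since $R\ge m$, the process $E$ has $\mathbb Q$-drift and volatility bounded independently of $T$ and of the policy. Fix $T$ so small that $\mathbb Q[\sup_{t\le\tau\wedge T}|E_t|\ge h/20]\le h$ for all policies.

Let the weak insurers pay out $m$ at time $0$, and let the strong ones hold $\theta_0$ and pay nothing. This policy has value $m/2$. It is feasible by (4.1), because $\log(1+h/3)>h/20$.

For any policy and any $s\le hT/10$, (4.1) also gives
$$
\mathbb Q\Big[\tau\ge T,\ \min_{t\le s}Y_t\le(2-h)m\Big]\le h. \tag{4.2}
$$
Indeed, on this event $0\le\log(3-h)-(1-h/10)\log3+2\sup|E|$, which forces $\sup|E|\ge h/20$.

Consider a feasible barrier policy and the event $G=\{\min_{t\le s}b_t\le(2-h)m\}\in\mathcal G_s$. The inequality for $Y$ in (4.2) holds for every weak insurer, and on $G$ it holds for every insurer. Since $G$ is independent of $\xi$, we get $\frac12+\frac12\mathbb Q[G]-h\le\varepsilon$, that is, $\mathbb Q[G]\le4h$. The total variation distance between $\mathbb P$ and $\mathbb Q$ on $\mathcal G_s$ tends to zero with $s$. Hence $\mathbb P[G]\le5h$ for small $s$.

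Put $M_s=\sup_{t\le s}|Y_t+L_t-\xi|$. We always have $L_s\le3m+M_s$. Off $G$, dividends up to time $s$ are paid only where $Y>(2-h)m$, so there $L_s\le2hm+M_s$. By (2.1) and Lemma 6.1(i), $\mathbb EM_s\to0$ as $s\to0$, uniformly over policies. We can therefore fix $s$ such that $\mathbb EL_s\le18hm$ for all feasible barrier policies.

Finally, Lemma 6.1(i) shows that for large $c$ and all policies,
$$
\mathbb E\int_{(s,\infty)}e^{-ct}dL_t\le\int_s^\infty ce^{-ct}\,\mathbb EL_t\,dt\le hm .
$$
The value is thus at most $19hm\le u$. $\square$

**Theorem 4.2.** *In the setting of this section the following are equivalent.*

(a) *For every $\nu$, every policy is dominated by a barrier policy.*

(b) *$\mu-\delta+rm\ge0$, and either $m=0$ or $0\in\Theta$.*

*Proof.* Condition (b) is (H), so it implies (a) by Theorem 3.1.

Let $m>0$ and $0\notin\Theta$. The density of $\mathbb Q$ is $\mathcal G$-measurable, so domination preserves feasibility in Theorem 4.1, and it does not lower the value. Taking $u<m/2$ shows that (a) fails.

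Now let $\kappa=\mu-\delta+rm<0$, and take $\xi\equiv y$. Let $\pi$ liquidate the insurer at time $0$ with probability $1/2$. Otherwise let it use $a=1$ and a fixed portfolio, and liquidate at time $1$ if it is still alive. Let $\hat{\mathbb P}$ make $B_t+\Sigma^{-1}\eta t$ a Brownian motion on $[0,1]$. For every policy, Itô's formula for $e^{-rt}Y_t$ gives
$$
\hat{\mathbb E}\int_{[0,1]}e^{-rt}dL_t\le y+\kappa\int_0^1e^{-rt}\,\hat{\mathbb P}[\tau\ge t]\,dt, \tag{4.3}
$$
with equality for $\pi$.

Suppose that a barrier policy dominates $\pi$. Its survival probabilities in (4.3) are at least those of $\pi$. Its deterministic level $b_0$ must be positive, so $\tau>0$ almost surely, and its survival probabilities are strictly larger for small $t$. Since $\kappa<0$, the left side of (4.3) is strictly smaller for it than for $\pi$. This contradicts domination. $\square$

**Economic interpretation.** If market risk cannot be shed, a weak insurer is lost in a severe crash whatever it retains, while a stronger one can still be saved. Restricting the strong and releasing the weak can then be better, and no common barrier does this.

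## 5. Examples

Take $n=1$ and constant coefficients, with $r\ge0$, $\Sigma>0$ and $\mu\ge\delta$.

**Example 5.1 (controlled investment).** Let $m>0$ be fixed and $\Theta=[0,1]$. Then (H) holds with $\theta^*=0$. Let $D_t=e^{-ct}$ with $c>\bar r:=r+\eta^+$. The drift of $Y$ is at most $\bar rY+C$. Hence $\mathbb EY_T=O((1+T)e^{\bar rT})$ uniformly over policies, and
$$
\mathbb E\int_{(T,\infty)}e^{-ct}dL_t\le e^{-cT}(\mathbb EY_T+C/c).
$$
So (3.1) holds and Theorem 3.2 applies.

**Example 5.2 (market-consistent valuation).** In Example 5.1, multiply $e^{-ct}$ by the density process of the risk-neutral measure. The same computation under that measure gives (3.1) for all $c>r$. Theorem 3.2 thus covers a real-world solvency constraint even when the asset's expected return exceeds $c$.

**Example 5.3 (indexed minimal reserve).** Keep full investment, $\Theta=\{1\}$, as in [10], but make $m_t$ proportional to the asset price. Then $\gamma=r+\eta$ and $v=\Sigma$, so (H) holds. Indexing the minimal reserve therefore removes the effect found in Theorem 4.1.

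## 6. Properties of pools

For $z=(x,p,\alpha,\beta)\in\mathbb R^3\times\mathbb R^n$ define the linear maps
$$
f_t(z)=r_tx+\big((r_t-\gamma_t)m_t-\delta_t\big)p+\mu_t\alpha+\eta_t\cdot\beta,\qquad s_t(z)=\Sigma_t^\top\beta-m_tp\,v_t,
$$
and the closed convex cone
$$
K_t=\{z:\ x\ge0,\ p\ge0,\ a_0p\le\alpha\le p,\ \beta\in(x+m_tp)\Theta\}.
$$

A *pool* on a basis is a pair $\mathbf z=(z,\ell)$ of progressive processes with the following properties:

- $z_t\in K_t$ almost everywhere;
- $p$ is nonincreasing and right-continuous, with values in $[0,1]$;
- $\ell$ is nondecreasing and right-continuous, with $\ell_{0-}=0$;
- for all $t\ge0$,
$$
x_t=\xi+\int_0^tf_u(z_u)\,du+\int_0^t\sigma_u\alpha_u\,dW_u+\int_0^ts_u(z_u)\cdot dB_u-\ell_t. \tag{6.1}
$$

We set $x_{0-}=\xi$ and $p_{0-}=1$. One may read $p$ as the fraction of the pool that is still alive. Pools on one basis form a convex set.

A policy gives the pool $z=\mathbf 1_{[0,\tau)}(Y,1,a,R\theta)$, $\ell=L$. Conversely, by Lemma 6.1(ii), a pool with $p_t=1$ whenever $x_t>0$ is a policy.

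For a pool put
$$
A_t=\mathbb E[\ell_t\mid\mathcal G],\qquad F_t=1-\mathbb E[p_{t-}\mid\mathcal G],\qquad g_t(k)=\mathbb E[x_t\wedge kp_t\mid\mathcal G]\quad(k>0).
$$
We take $g$ right-continuous in $t$ and continuous in $k$. Write $\mathbf z'\succeq\mathbf z$ if $A'=A$ and $g'\ge g$ almost surely. The two pools may be on different bases, since $A$ and $g$ are functionals of $B$. Finally, put
$$
J(\mathbf z)=\mathbb E\int_0^\infty e^{-t}\Phi(x_t,p_t)\,dt,\qquad \Phi(x,p)=\frac{xp}{x+p},\quad\Phi(0,0)=0.
$$
Both $\Phi$ and $x\wedge kp$ are continuous, concave, nondecreasing and positively homogeneous in $(x,p)$.

**Lemma 6.1.** (i) *There is a constant $C$ such that $\mathbb E\sup_{t\le T}(x_t+\ell_t)^2\le Ce^{CT}$ for all pools and all $T$. This also holds for $a_0=0$.*

(ii) *From the time $\zeta=\inf\{t:x_t=0\}$ on, $x=p=0$ and $\ell$ is constant. Consequently $\mathbf z'\succeq\mathbf z$ implies $F'\le F$.*

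Call a pool *canonical* if it is defined on the canonical space of $(\xi,B,W)$ with the filtration $(\mathcal H_t)$.

**Lemma 6.2.** *For every pool $\mathbf z$ there is a canonical pool $\bar{\mathbf z}\succeq\mathbf z$ with $J(\bar{\mathbf z})\ge J(\mathbf z)$.*

**Lemma 6.3.** *For canonical pools $\mathbf z^1,\mathbf z^2,\dots$ there are $\hat{\mathbf z}^j\in\operatorname{conv}(\mathbf z^j,\mathbf z^{j+1},\dots)$ that converge to a canonical pool, almost everywhere and in $L^2([0,T]\times\Omega)$ for every $T$.*

**Lemma 6.4.** *Assume* (H). *For every pool $\mathbf z$ there is a policy $\tilde\pi\succeq\mathbf z$ with $J(\tilde\pi)\ge J(\mathbf z)$. The last inequality is strict unless $\mathbf z$ is itself a policy.*

**Lemma 6.5.** *Assume* (H). *Let $\pi$ be a canonical policy such that no pool $\mathbf z\succeq\pi$ has $J(\mathbf z)>J(\pi)$. Run two copies of $\pi$ with the same $B$ and with independent $(\xi^1,W^1)$ and $(\xi^2,W^2)$. Then almost surely*
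$$
\int_{[0,\infty)}\mathbf 1_{\{Y^1_t<Y^2_t\}}\,dL^1_t=0 .
$$

## 7. Appendix

**Proof of Theorem 3.1.** We show more generally that for every pool $\mathbf z^0$ there is a canonical barrier policy $\pi^*\succeq\mathbf z^0$. This suffices. The inequality for $F$ follows from Lemma 6.1(ii). The inequality for $\varphi$ follows because $\varphi-\varphi(0)$ is an increasing limit of nonnegative combinations of the functions $y\wedge k$.

Let $J^*=\sup\{J(\mathbf z):\mathbf z\succeq\mathbf z^0\}\le1$, the supremum being over pools on all bases. By Lemma 6.2 there is a maximizing sequence of canonical pools. By concavity, the convex combinations in Lemma 6.3 still satisfy $\hat{\mathbf z}^j\succeq\mathbf z^0$ and $J(\hat{\mathbf z}^j)\to J^*$.

Their limit $\mathbf z^*$ has $J(\mathbf z^*)=J^*$ by dominated convergence. The relations $A^*_t=A^0_t$ and $g^*_t\ge g^0_t$ hold for almost every $t$, and hence for all $t$ by right-continuity. By Lemma 6.4 and maximality, $\mathbf z^*$ is a policy. We call it $\pi^*$, and write $Y$ and $L$ for its free reserve and dividends.

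Let $\rho_t$ be the law of $Y_t$ given $B$, obtained by integrating out $(\xi,W)$. Put
$$
b_t=\sup\{k\ge0\text{ rational}:\rho_t((k,\infty))>0\},\qquad\sup\emptyset=0 .
$$
The condition in braces says that $\mathbb E[(Y_t-k)^+\mid\mathcal G]>0$. These processes are right-continuous and $(\mathcal G_t)$-adapted, so $b$ is a market process.

For rational $k\ge0$ and rational $s<u$, let $E(k,s,u)$ be the event that $Y>k$ throughout $(s,u)\cap[0,\infty)$. The process $Y$ is càdlàg and has no upward jumps. So if $Y_t>k$, then one of these events with $s<t<u$ occurs. This has two consequences.

- If $b_t>k$, then some $E(k,s,u)$ with $s<t<u$ has positive probability given $B$. Hence $b>k$ on $(s,u)\cap[0,\infty)$, and $b$ is lower semicontinuous.
- Almost surely, each of these countably many events that occurs has positive probability given $B$. Hence $Y_t>k$ implies $b_t>k$, simultaneously for all $t$ and $k$. Thus $Y\le b$.

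Finally, Lemma 6.5 and Fubini's theorem give $\mathbb E\int\rho_t((Y_t,\infty))\,dL_t=0$. Therefore $Y_t\ge b_t$ for $dL$-almost every $t$, and (2.2) holds. $\square$

**Proof of Theorem 3.2.** Define $V=\mathbb E\int D\,dA$ for pools as well. By Lemma 6.4, the tail condition in (3.1) holds uniformly over pools. Together with Lemma 6.1(i), this shows that $V$ is bounded.

The functional $V-\Psi(F)$ is concave on canonical pools and nondecreasing for $\succeq$. By Lemmas 6.2 and 6.3 there are canonical pools $\mathbf z^j\to\mathbf z$ along which its lower limit is at least the supremum over policies.

Pass to a subsequence along which, almost surely, $A^j_t\to A_t$ and $\mathbb E[p^j_t\mid\mathcal G]\to\mathbb E[p_t\mid\mathcal G]$ for almost every $t$. By monotonicity in $t$, we have $F_t\le\liminf_j F^j_t$ for all $t$. So $\Psi(F)\le\liminf_j\Psi(F^j)$.

Moreover $dA^j\to dA$ vaguely on $[0,\infty)$, and hence
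$$
\limsup_j\int_{[0,T]}D\,dA^j\le\int_{[0,T]}D\,dA .
$$
The integrals on the left are uniformly integrable, because $\sup_{t\le T}D_t\in L^2$ and $A_T^j$ is bounded in $L^2$. With the tail condition this gives $\limsup_jV(\mathbf z^j)\le V(\mathbf z)$.

Thus $V-\Psi(F)$ at $\mathbf z$ is at least the supremum over policies. The barrier policy $\pi^*\succeq\mathbf z$ from the preceding proof is therefore optimal. $\square$

**Proof of Corollary 3.3.** Given a feasible joint policy, choose one insurer uniformly and independently at time $0$. This yields a policy whose value is the average value of the $N$ insurers, and whose failure fraction is $F_T=\mathbb E[F^N_T\mid\mathcal G]$. By Jensen's inequality it satisfies (3.3). Its value is therefore at most that of the optimal barrier policy $\pi^*$.

If all insurers use $\pi^*$, their average value is $V(\pi^*)$, and their failures are independent given $\mathcal G$. Hence $\|F^N_T-F^{\pi^*}_T\|_2\le1/(2\sqrt N)$. The last assertion follows because $\mathrm{ES}_q$ is subadditive and $\mathrm{ES}_q(X)\le\|X\|_2/\sqrt q$. $\square$

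**Proof of Lemma 6.1.** (i) The process $x+\ell\ge x\ge0$ is a continuous Itô process. Its drift and volatility are bounded by $C(1+m_t+x_t)$. The bound follows from Itô's formula for its square, localization, and the inequalities of Gronwall and Doob.

(ii) On $K_t$ we have $p\le\alpha/a_0$ and $|\beta|\le C(x+m_tp)$. Hence
$$
f_t(z)\le Cx+C(1+m_t)\alpha .
$$
Stop when $m$ or $t$ reaches a given level. A Girsanov change of measure for $W$, with bounded kernel, removes the term in $\alpha$. Under the new measure $e^{-Ct}x_t$ is a nonnegative supermartingale, so it stays at $0$ after $\zeta$.

The martingale part of (6.1) is then constant after $\zeta$, which gives $\alpha=0$ almost everywhere there. Hence $p=0$ on $[\zeta,\infty)$ by right-continuity, $\beta=0$ almost everywhere, and $\ell$ is constant.

It follows that $g_t(k)/k\to\mathbb E[p_t\mid\mathcal G]$ as $k\downarrow0$. This proves the last assertion. $\square$

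**Proof of Lemma 6.2.** Let $\bar z_t=\mathbb E[z_t\mid\mathcal H_\infty]$ and $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal H_\infty]$. The increments of $(B,W)$ after $t$ are independent of $\mathcal F_t$, so these are also the conditional expectations given $\mathcal H_t$. They have progressive versions, with $\bar p$ and $\bar\ell$ monotone and right-continuous.

The cone $K_t$ is closed, convex and determined by $B$, so $\bar z_t\in K_t$. Conditioning on $\mathcal H_\infty$ commutes with the integrals in (6.1), as one checks on simple integrands and extends by the Itô isometry. Since $f_t$ and $s_t$ are linear with market coefficients, $\bar{\mathbf z}$ is a pool.

It has the same $A$, and Jensen's inequality gives $\bar g\ge g$ and $J(\bar{\mathbf z})\ge J(\mathbf z)$. Being $(\mathcal H_t)$-adapted, it can be transferred to the canonical space. $\square$

**Proof of Lemma 6.3.** By Lemma 6.1(i), the sequence is bounded in $L^2(e^{-C't}dt\otimes\mathbb P)$ for large $C'$. Mazur's lemma gives convex combinations of the required form that converge in this space and, along a subsequence, almost everywhere.

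The limit lies in $K_t$ almost everywhere. Its components $p$ and $\ell$ are monotone off a null set of times. They therefore have monotone right-continuous versions, which are adapted by the usual conditions. The integrals in (6.1) converge, so the right side of (6.1) is a càdlàg version of the limit $x$. Thus the limit is a pool. $\square$

**Proof of Lemma 6.4.** Enlarge the basis by a Brownian motion $W'$ independent of the original $\sigma$-field $\mathcal F$.

*Step 1: the random multiple.* For $w\ge0$ with $wp_t\le1$, put
$$
\psi_t(w)=\sqrt{(w\alpha_t+1-wp_t)^2-(w\alpha_t)^2}=\sqrt{(1-wp_t)(1-wp_t+2w\alpha_t)} .
$$
Set $\psi_t(w)=0$ if $wp_t>1$, and $\psi_t(w)=1$ if $w<0$. Then $0\le\psi_t\le1$, and $\psi_t^2$ is Lipschitz with constant $3$. So $\psi_t$ is uniformly $\frac12$-Hölder.

Let $\zeta_j=\inf\{t:x_t\le1/j\}$. On each $[0,\zeta_j]$ the equation
$$
dw_t=\frac{\sigma_t}{x_t}\,\psi_t(w_t)\,dW'_t,\qquad w_0=1, \tag{7.1}
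$$
has a unique adapted solution. This follows from the Yamada–Watanabe estimate [15], which applies to progressive coefficients and shows that the solutions of the mollified equations form a Cauchy sequence. We stop $w$ when it reaches $0$.

Put $I=\bigcup_j[0,\zeta_j]$. Since $x$ has no upward jumps, $I=[0,\zeta]$ if $x$ reaches $0$ by a jump, and $I=[0,\zeta)$ otherwise. By Lemma 6.1(ii), $d\ell$ is carried by $I$. As a nonnegative local martingale, $w$ has a finite limit at $\zeta$, and we keep it constant afterwards.

The process $W'$ remains a Brownian motion when $\mathcal F$ is added to the filtration at time $0$. The integrand in (7.1) is bounded before $\zeta_j$. Hence
$$
\mathbb E[w_t\mid\mathcal F]=1\qquad\text{for }t\in I. \tag{7.2}
$$

We also have
$$
w_tp_t\le1 . \tag{7.3}
$$
Suppose instead that $w_tp_t>1$, and let $s$ be the last time before $t$ at which $w\le1/p_t$. Since $p$ is nonincreasing, $w_up_u>1$ on $(s,t]$. The quadratic variation of $w$ is then constant on $[s,t]$, and so is $w$. This is a contradiction.

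*Step 2: the insurer.* The vectors $z^*_t=(0,1,1,m_t\theta_t^*)$ and $z^\circ_t=(1,0,0,\theta^*_t)$ lie in $K_t$. By (H), $s_t(z_t^*)=0$ and $f_t(z^*_t)=\kappa_t\ge0$. Let $U$ solve
$$
dU_t=U_t\big[f_t(z_t^\circ)\,dt+s_t(z_t^\circ)\cdot dB_t\big]+(1-w_tp_t)\kappa_t\,dt,\qquad U_0=0 .
$$
Then $U\ge0$ by (7.3). Until the first time $\tau_0$ at which $wx=0$, put
$$
\tilde z=wz+(1-wp)z^*+Uz^\circ,\qquad d\tilde L=w\,d\ell .
$$
By (7.3), $\tilde z_t\in K_t$. Its first three components are
$$
\tilde Y=wx+U,\qquad \tilde p=1,\qquad\tilde a=w\alpha+1-wp\in[a_0,1].
$$

Define $d\tilde W=\tilde a^{-1}(w\alpha\,dW+\psi(w)\,dW')$ before $\tau_0$, and $d\tilde W=dW'$ afterwards. By Lévy's theorem, $(B,\tilde W)$ is a Brownian motion. Since $[w,x]=0$, the product rule gives
$$
d\tilde Y=f(\tilde z)\,dt+\sigma\tilde a\,d\tilde W+s(\tilde z)\cdot dB-d\tilde L
$$
up to $\tau_0$. Also $\tilde Y>0$ before $\tau_0$, and $\tilde Y_{\tau_0}=U_{\tau_0}\ge0$. From $\tau_0$ on, let the insurer use $a=1$ and $\theta^*$, and pay nothing, until it fails. This defines a policy $\tilde\pi$ with $\tilde Y\ge wx$ and $\tilde L=\int w\,d\ell$ at all times.

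*Step 3: comparison.* By (7.2), $\mathbb E[\tilde L_t\mid\mathcal F]=\ell_t$, so $\tilde A=A$. By (7.3),
$$
\tilde Y_t\wedge k\ge w_t\,(x_t\wedge kp_t),\qquad \Phi(\tilde Y_t,1)\ge\Phi(w_tx_t,w_tp_t)=w_t\,\Phi(x_t,p_t). \tag{7.4}
$$
The right sides vanish for $t\ge\zeta$. Taking conditional expectations and using (7.2), we obtain $\tilde g\ge g$ and $J(\tilde\pi)\ge J(\mathbf z)$.

Suppose that $\mathbf z$ is not a policy. Then $S=\inf\{t:p_t<1\}$ satisfies $S<\zeta$ with positive probability. On this event $w=1$ on $[0,S]$, by uniqueness in (7.1). Hence $wx>0$ on some interval $(S,S')$.

If $wp=1$ almost everywhere on this interval, then $\psi(w)=0$ and $w\equiv1$ there, which contradicts $p<1$. So $wp<1$ and $wx>0$ on a set of times of positive measure. The second inequality in (7.4) is strict on that set, and therefore $J(\tilde\pi)>J(\mathbf z)$. $\square$

**Proof of Lemma 6.5.** Suppose that the conclusion fails. Then for some $\Delta>0$ the stopping time
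$$
S=\inf\Big\{t\ge0:\int_{[0,t]}\mathbf 1_{\{Y^1_u+\Delta\le Y_u^2\}}\,dL^1_u>0\Big\}
$$
is finite with positive probability. On $\{S<\infty\}$, right-continuity gives $Y^1_S+\Delta\le Y^2_S$. Moreover $L^1_t>L^1_{S-}$ for all $t>S$.

*Step 1: common noise after $S$.* Replace $W^2$ by
$$
\hat W^2_t=W^2_{t\wedge S}+W^1_t-W^1_{t\wedge S},
$$
and run the second copy with $(\xi^2,B,\hat W^2)$. The pair $(B,\hat W^2)$ is a Brownian motion in the joint filtration, so this is again a copy of $\pi$.

In the filtration $(\mathcal H_t)$ optional processes are predictable. So, up to indistinguishability, $Y_t$ and $L_t$ are functions of $\xi$ and of the driving paths stopped at $t$. The new second copy therefore agrees with the old one on $[0,S]$.

From now on $(z^i,L^i)$, $Y^i$ and $\tau^i$ refer to the first copy and the new second copy. On $\{S<\infty\}$ the time $S'=\inf\{t\ge S:Y^2_t-Y^1_t\le\Delta/2\}$ satisfies $S<S'\le\tau^2$.

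*Step 2: the transfer.* Put
$$
\lambda_t=\frac12\wedge\int_{[0,t]}\mathbf 1_{[S,S')}(u)\,\frac{dL^1_u}{2Y_u^2}.
$$
Then $\lambda=0$ before $S$, $\lambda>0$ after $S$, and $\lambda$ is constant from $\tau^1\wedge\tau^2$ on. Define
$$
z^{(1)}=(1-\lambda)z^1+\lambda z^2,\qquad z^{(2)}=\lambda z^1+(1-\lambda)z^2,
$$
and
$$
\begin{aligned}
d\ell^{(1)}&=(1-\lambda_-)\,dL^1+\lambda_-\,dL^2-(Y^2-Y^1)\,d\lambda,\\
d\ell^{(2)}&=\lambda_-\,dL^1+(1-\lambda_-)\,dL^2+(Y^2-Y^1)\,d\lambda .
\end{aligned}
$$
Both measures are nonnegative, because $0\le(Y^2-Y^1)\,d\lambda\le\frac12\,dL^1$. Each $p^{(i)}$ is nonincreasing, because it equals $1$ before $\tau^1\wedge\tau^2$ and $\lambda$ is constant from then on.

Integration by parts gives
$$
d\big(\lambda(Y^2-Y^1)\big)=\lambda_-\,d(Y^2-Y^1)+(Y^2-Y^1)\,d\lambda .
$$
The two underwriting noises have the same increments after $S$. Hence $(z^{(1)},\ell^{(1)})$ is a pool driven by $(\xi^1,B,W^1)$, and $(z^{(2)},\ell^{(2)})$ is a pool driven by $(\xi^2,B,\hat W^2)$.

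*Step 3: the contradiction.* Select one of the two pools, together with its driving noise, by an independent fair coin at time $0$. Call the resulting pool $\mathbf z$. We have $\ell^{(1)}+\ell^{(2)}=L^1+L^2$, and
$$
G(z^{(1)})+G(z^{(2)})\ge G(z^1)+G(z^2) \tag{7.5}
$$
for every concave function $G$. Thus $\mathbf z\succeq\pi$ and $J(\mathbf z)\ge J(\pi)$.

By Lemma 6.4 and the maximality of $\pi$, the pool $\mathbf z$ must be a policy. So the first copy is alive on $(S,S')$, since otherwise $p^{(1)}=\lambda<1$ while $x^{(1)}>0$.

On $(S,S')$ we now have $p^1=p^2=1$, $Y^1<Y^2$ and $0<\lambda\le\frac12$. The function $\Phi(\cdot,1)$ is strictly concave, so (7.5) is strict there for $G=\Phi$. Hence $J(\mathbf z)>J(\pi)$, a contradiction. $\square$
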